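# An Optimal Deterministic Algorithm for Online Steiner Trees and Forests on Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online Steiner tree problem on outerplanar graphs with non-negative edge weights. Matsubayashi gave a deterministic 5.828-competitive algorithm for this problem and proved that no deterministic algorithm has a ratio below 4. We close this gap with a deterministic 4-competitive algorithm that uses $O(n)$ arithmetic operations per request, where $n$ is the number of vertices. The ratio 4 extends to online Steiner forests, and to online constrained forests defined by proper functions, on outerplanar graphs. Our algorithm works on the dual tree, where it separates sets of leaves while preserving a family of flows that certify its cost. As an application, the competitive ratio of file allocation on outerplanar graphs against adaptive online adversaries improves from 21.752 to $8+4\sqrt3\approx14.928$.

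## 1 Introduction

In the online Steiner tree problem, a connected graph $G=(V_G,E_G)$ with $n$ vertices and non-negative edge weights $w$ is known in advance. Vertices $r_1,r_2,\dots$ are requested one at a time, and after each request the algorithm must extend its tree to contain the new vertex. In the online Steiner forest problem, a request is a pair of vertices, and the algorithm must buy edges so that the pair becomes connected. Purchases are irrevocable in both problems. An algorithm is *$\rho$-competitive* if the weight of its edges never exceeds $\rho$ times the minimum weight of a solution for the requests so far.

On general graphs, the optimal ratio is $\Theta(\log n)$ for trees, by Imase and Waxman [9], and for forests, by Berman and Coulston [2]. The lower bound already holds on series-parallel graphs [9], but outerplanar graphs admit constant ratios. Gupta, Newman, Rabinovich, and Sinclair [8] embedded them into random trees with distortion 8, which gives a randomized 8-competitive algorithm against oblivious adversaries. Matsubayashi [10] showed that the greedy Steiner tree algorithm has ratio $\Omega(\log n)$ on outerplanar graphs, and designed a deterministic algorithm, $\alpha$-Detour, of ratio $3+2\sqrt2\approx5.828$. The same paper proves a lower bound of 4 for all deterministic algorithms. To our knowledge, neither bound has since been improved.

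In this paper, we show that the optimal deterministic ratio on outerplanar graphs is exactly 4, for both Steiner trees and Steiner forests. We first translate the problems into an online problem of separating leaves of a tree (Sect. 3). We then give a 4-competitive algorithm for that problem (Sect. 4), which matches the lower bound of [10]. Finally, we extend the result to the online constrained forest problem of Qian, Umboh, and Williamson [12] on outerplanar graphs (Sect. 5). Table 1 compares the bounds. We do not determine the optimal randomized ratio.

**Table 1.** Competitive ratios on weighted outerplanar graphs

| Problem | Competitive ratio | Algorithm type | Reference |
|---|---|---|---|
| Steiner tree | 8 | Randomized, oblivious adversary | [8] |
| Steiner tree | 5.828 | Deterministic | [10] |
| Steiner tree | $\ge 4$ | Deterministic | [10] |
| Steiner tree | **4** | Deterministic | Theorem 2 |
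| Steiner forest | **4** | Deterministic | Theorem 2 |
| Constrained forest (proper functions) | **4** | Deterministic | Theorem 3 |

Our result also applies to *file allocation*, in which copies of a file are maintained in a network to serve online read and write requests. Bartal, Fiat, and Rabani [1] turn a $c$-competitive online Steiner tree algorithm on a network into a randomized file allocation algorithm on that network that is $(2+\sqrt3)c$-competitive against adaptive online adversaries. On outerplanar graphs, $c=4$ gives $8+4\sqrt3\approx14.928$ in place of the ratio 21.752 derived in [10].

## 2 Preliminaries

For a set $F$ of edges, $w(F)$ is its total weight. We may assume that $G$ is simple and $n\ge3$.

The vertices of an outerplanar graph can be placed on a circle so that its edges are non-crossing chords [3]. Whenever two consecutive vertices are not adjacent, we join them by a new edge of weight $4w(E_G)+1$. The original edges satisfy every request considered in this paper, so a 4-competitive algorithm never buys a new edge. We therefore assume that consecutive vertices are adjacent. The edges joining them are the *outer edges*, and they form the *outer cycle*.

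The *dual tree* $D$ has an *inner node* for each bounded face of $G$ and a *leaf* for each outer edge. An edge shared by two bounded faces gives an edge of $D$ between their nodes. An outer edge gives an edge of $D$ between its leaf and the node of its bounded face. The inner nodes induce the weak dual of $G$, which is a tree [6], so $D$ is a tree with $O(n)$ nodes. We identify the edges of $D$ with those of $G$, keeping their weights. We speak of *vertices* of $G$ and *nodes* of $D$, and "leaf" always means a leaf of $D$.

For a set $Y$ of nodes, $\delta(Y)$ is the set of edges of $D$ with exactly one end in $Y$. By going around a vertex, we see the following.

> $(*)$ The edges of $G$ incident to a vertex $u$ form the path of $D$ between the leaves of the two outer edges at $u$.

## 3 Reduction to Leaf Separation

Let $A$ be a set of leaves. An edge set $F$ *separates* $A$ if no component of $D-F$ contains both a leaf in $A$ and a leaf outside $A$. In the *online leaf separation problem*, an edge-weighted tree $D$ is known in advance and sets $A_1,A_2,\dots$ of leaves are requested. The algorithm must maintain a growing edge set that separates every set requested so far.

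The correspondence between Steiner problems and cut problems with terminals on one face is a known use of planar duality; see [4, 11]. We prove the form we need. For distinct vertices $s$ and $t$, let $A_{st}$ be the set of leaves of the edges on one of the two $s$–$t$ paths of the outer cycle.

**Lemma 1.** *An edge set $F$ connects $s$ and $t$ in $G$ if and only if it separates $A_{st}$ in $D$.*

*Proof.* Let $Y$ be a set of nodes. By $(*)$, a vertex $u$ has odd degree in $\delta(Y)$ if and only if exactly one of the two leaves at $u$ is in $Y$. Hence the odd-degree vertices of $\delta(Y)$ are exactly $s$ and $t$ if and only if the set of leaves in $Y$ is $A_{st}$ or its complement.

Suppose that $F$ contains an $s$–$t$ path $P$. Since $D$ is a tree, $P=\delta(Y)$ for some $Y$. The leaves in $Y$ then form $A_{st}$ or its complement, so $F$ separates $A_{st}$.

Conversely, suppose that $F$ separates $A_{st}$. Let $Y$ be the union of the components of $D-F$ that meet $A_{st}$. Then $\delta(Y)\subseteq F$, and $s$ and $t$ are the only odd-degree vertices of $\delta(Y)$. They therefore lie in one component of $(V_G,\delta(Y))$. □

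## 4 Algorithm Split and Its Competitiveness

In this section, we define an algorithm, called Split, for online leaf separation on an arbitrary tree $D$ with non-negative weights, and prove that it is 4-competitive. We root $D$ at an inner (non-leaf) node; a tree with no such node is trivial.

### 4.1 Overview

The algorithm $\alpha$-Detour [10] replaces a shortest path by a path that lies deeper in the dual tree and is at most $\alpha$ times as long. Its ratio is at most $\frac{\alpha}{\alpha-1}+2\alpha$. The part $\frac{\alpha}{\alpha-1}+\alpha$ is the cost of geometric growth, familiar from online bidding [5], and equals 4 at $\alpha=2$. Roughly speaking, the remaining $\alpha$ pays for going around a cycle on the side that the optimum does not use. To reach 4, we must pay for both effects from one budget.

We keep two ideas of [10]: buying detours, and analyzing separately the regions into which an optimal solution cuts the graph. Detours of factor 2 also underlie the embedding of [8]. Our contribution is a way of choosing the detours so that certain flows are preserved.

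For each request, Split colors the nodes with two colors and buys the edges whose ends get different colors. A bought edge $e$ receives a *price* between $w(e)$ and $2w(e)$, which we regard as a supply of flow at its lower end. Call the nodes that have always received the same color a *class*. For each class, we prove that all supplies can be routed to the leaves outside that class, with at most $2w(e)$ units on each edge $e$. It follows that the prices in any region of the optimum total at most twice the weight of the region's boundary. Every optimal edge borders two regions, which gives the ratio 4.

When a class splits, we must build flows for its two parts without destroying the flows of the other classes. Split first reserves an amount $d_v$ on each edge for the other classes. It then computes the *pressure* $x_v^a$, the amount that color $a$ would send up the edge above $v$ if the parent of $v$ took the other color. An edge is bought when the pressure from below exceeds its reservation. The flows themselves appear only in the analysis.

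### 4.2 Definition

For a non-root node $v$, let $e_v$ be the edge to its parent and let $w_v=w(e_v)$. Split maintains the set $F$ of bought edges and a price $p_v$ for each node. The price is 0 at the root and whenever $e_v\notin F$. Initially $F=\emptyset$.

The processing of one request $A$ is a *round*. A node $v$ is a *top* in this round if it is the root or if $e_v$ was bought in an earlier round. Otherwise it is *free*. The *required color* of a leaf is 1 if it is in $A$, and 2 otherwise.

For $\ell\le h$, write $[z]_\ell^h=\min\{h,\max\{\ell,z\}\}$. For numbers $y_c$ indexed by nodes and an inner node $v$, write
$$\hat y_v=\sum_{c\text{ a child of }v}y_c .$$
For a leaf $v$, we set $\hat L_v=\hat U_v=+\infty$. We also set $\hat x^a_v=+\infty$ if $a$ is its required color, and $\hat x^a_v=-\infty$ otherwise.

**Split($A$)**

1. For every non-root top $v$, set $L_v=U_v=-p_v$. For the free nodes $v$, from the leaves upward, set
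$$L_v=[\hat L_v]_{-2w_v}^{w_v},\qquad U_v=[\hat U_v]_{-2w_v}^{2w_v}.$$
2. For the inner nodes $v$, from the root downward, choose $d_c\in[L_c,U_c]$ for the children $c$ of $v$ so that
$$\hat d_v=\begin{cases}\hat U_v&\text{if $v$ is a top},\\ [d_v]_{\hat L_v}^{\hat U_v}&\text{if $v$ is free}.\end{cases}$$
3. For each color $a\in\{1,2\}$, set $x_v^a=-p_v$ for every non-root top $v$. For the free nodes $v$, from the leaves upward, set
$$x_v^a=[\hat x_v^a]_{-2w_v}^{d_v}.$$
4. Color the nodes from the root downward.
   - A top $v$ gets color 1 if $\hat x_v^1>0$, and color 2 otherwise.
   - Let $v$ be free, let its parent have color $b$, and let $a$ be the other color. If $\hat x_v^a>d_v$, give $v$ color $a$ and buy $e_v$ at price $d_v$. Otherwise give $v$ color $b$.

We call $v$ *new* if $e_v$ is bought in this round. We call a non-root node $v$ *light* if $d_v=L_v$.

### 4.3 Correctness

We assume inductively that $w_v\le p_v\le2w_v$ for every edge $e_v$ bought before the round. Inequality (1) and Lemma 2(b) below extend this to the edges bought in the round.

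Induction from the leaves gives $L_v\le U_v$. Hence Step 2 is feasible: start with $d_c=L_c$ and raise these values in a fixed order until the required sum is reached. Every non-root node satisfies
$$-2w_v\le L_v\le d_v\le U_v\le2w_v,\qquad -2w_v\le x_v^a\le d_v. \tag{1}$$
Each round uses $O(|V_D|)$ arithmetic operations.

**Lemma 2.** *Let $v$ be free.*

*(a) If $v$ is light and $d_v>0$, then $d_v\le w_v$ and $d_v\le\hat L_v$.*

*(b) If $v$ is new, then $w_v\le d_v<\hat L_v$.*

*In both cases, if $v$ is inner, then all its children are light and $\hat d_v\ge d_v$.*

*Proof.* In (a), $L_v>0$, so $d_v=L_v=\min\{w_v,\hat L_v\}$.

In (b), the inequality $d_v<\hat L_v$ is trivial for a leaf. If $v$ is inner and has color $a$, then $\hat d_v\ge\hat x_v^a>d_v$ by (1). By Step 2, this is possible only if $d_v<\hat L_v$. In either case $L_v\le d_v<\hat L_v$, so Step 1 gives $L_v=w_v$.

For an inner node, $d_v\le\hat L_v$ implies $\hat d_v=\hat L_v\ge d_v$. The equality forces $d_c=L_c$ for every child $c$. □

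The *history* of a node is the sequence of colors it has received.

**Lemma 3.** *Every leaf receives its required color. After each round, $F$ consists exactly of the edges whose ends have different histories. In particular, $F$ separates all sets requested so far.*

*Proof.* The first statement follows from Step 4 and the values $\hat x^a_v=\pm\infty$ at leaves. An edge not yet in $F$ is bought exactly when its ends receive different colors, which gives the second statement by induction. Thus two leaves in one component of $D-F$ have the same history, and so belong to the same requested sets. □

### 4.4 Competitiveness

We first bound the pressures. We then define the flows that certify the cost and show that they survive a round. Finally, we compare the cost with an arbitrary solution.

**Bounding Pressures.** Pressure of one color is offset by negative pressure of the other color, and at a light node it is offset twice over.

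**Lemma 4.** *Let $v$ be a non-root node and $\{a,b\}=\{1,2\}$.*

*(a) $x_v^a+x_v^b\le0$.*

*(b) If $v$ is light, then $2x_v^a+x_v^b\le0$.*

*Proof.* Both statements are clear for a top. For free nodes we use induction from the leaves. Note that if both $x_v^a$ and $x_v^b$ exceed $-2w_v$, then $v$ is inner, $x_v^a\le\hat x_v^a$, and $x_v^b\le\hat x_v^b$.

(a) If one of the two values is $-2w_v$, the claim follows from (1). Otherwise $x_v^a+x_v^b\le\hat x_v^a+\hat x_v^b\le0$ by induction.

(b) If $x_v^a\le0$, the claim follows from (a). Suppose that $x_v^a>0$. Then $d_v>0$, and Lemma 2 shows that $x_v^a\le d_v\le w_v$ and that all children of $v$ are light. If $x_v^b=-2w_v$, we are done. Otherwise $2x_v^a+x_v^b\le2\hat x_v^a+\hat x_v^b\le0$ by induction. □

**Certificates.** Consider the state after $i\ge0$ rounds. For $\sigma\in\{1,2\}^i$, let $S_\sigma$ be the possibly empty set of nodes with history $\sigma$. By Lemma 3, every edge of $\delta(S_\sigma)$ is in $F$, and no edge of $F$ has both ends in $S_\sigma$.

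A *certificate* for $S=S_\sigma$ assigns a real number $\varphi_v$ to each node, with value 0 at the root, so that the following conditions hold.

- **(C1)** For a non-root node $v$, we have $|\varphi_v|\le p_v$ if $e_v\in F$, and $|\varphi_v|\le2w_v$ otherwise.
- **(C2)** If $e_v\in\delta(S)$, then $\varphi_v=-p_v$ when $v\in S$, and $\varphi_v=p_v$ when $v\notin S$.
- **(C3)** For an inner node $v\notin S$, we have $\hat\varphi_v\ge\varphi_v+p_v$.

We read $\varphi_v$ as the signed downward flow on $e_v$. Condition (C2) says that each edge of $\delta(S)$ carries its price away from $S$. Condition (C3) says that each inner node outside $S$ has net outflow at least its price.

We now fix one round. Let $F,p$ describe the state before it and $F',p'$ the state after it. Let $\varphi$ be a certificate for $S=S_\sigma$ before the round. Fix a color $a$, let $b$ be the other color, and let $S'=S_{\sigma a}$ be the set of nodes of $S$ that receive color $a$. We construct a certificate $\varphi'$ for $S'$ with respect to $F',p'$.

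For every top $v$, put $\varphi'_v=\varphi_v$. Then (C1) still holds at tops, since their prices do not change. So does (C2): if an edge of $F$ has an end in $S'\subseteq S$, its other end is outside $S$, and (C2) for $\varphi$ applies. It remains to define $\varphi'$ at free nodes, to check (C1) and (C2) there, and to check (C3). Note that a free node is in $S$ if and only if its parent is.

**Flow Inside the Class.** For a free node $v\in S$, define
$$\varphi'_v=\begin{cases}d_v&\text{if the parent of $v$ has color $a$},\\-x_v^a&\text{if the parent of $v$ has color $b$}.\end{cases} \tag{2}$$

**Lemma 5.** *The values $\varphi'$ satisfy (C1) and (C2) at every free node of $S$, and (C3) at every inner node of $S\setminus S'$.*

*Proof.* Let $v\in S$ be free. If $v$ is not new, then (C1) follows from (1), and $e_v\notin\delta(S')$. If $v$ is new and has color $a$, then $\hat x_v^a>d_v$, so $\varphi'_v=-x_v^a=-d_v=-p'_v$. If $v$ is new and has color $b$, then $\varphi'_v=d_v=p'_v$. Thus (C1) and (C2) hold.

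Now let $v\in S$ be an inner node of color $b$. Each free child $c$ has $\varphi'_c=-x_c^a$ by (2). Each child $c$ that is a top lies outside $S$, so $\varphi'_c=\varphi_c=p_c=-x_c^a$ by (C2) for $\varphi$. Hence
$$\hat\varphi'_v=-\hat x_v^a .$$

*Case 1: $v$ is a top.* Then $\varphi'_v+p'_v=0$, either because $v$ is the root or by (C2) for $\varphi$. We thus need $\hat x_v^a\le0$. If $b=2$, this is the rule of Step 4. If $b=1$, then $\hat x_v^1>0$, and Lemma 4(a) applied to the children gives $\hat x_v^2<0$.

*Case 2: $v$ is free and not new.* Its parent has color $b$, and $\hat x_v^a\le d_v$. Therefore $x_v^a\ge\hat x_v^a$, and $\hat\varphi'_v\ge-x_v^a=\varphi'_v+p'_v$.

*Case 3: $v$ is new.* Then $\hat x_v^b>d_v$, and all children of $v$ are light by Lemma 2. Lemma 4(b), with the colors exchanged, gives
$$\hat\varphi'_v=-\hat x_v^a\ge2\hat x_v^b>2d_v=\varphi'_v+p'_v .$$
□

**Flow Outside the Class.** Outside $S$, we first reroute the old flow so that each newly bought edge carries exactly its reservation. We then add the new supplies. For every non-root node $v$, define
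$$\psi_v=\begin{cases}\max\{d_v,\varphi_v\}&\text{if }d_v=U_v,\\ d_v&\text{otherwise}.\end{cases}$$
By (1) and (C1), we have $d_v\le\psi_v\le2w_v$. A non-root top has $d_v=U_v=-p_v\le\varphi_v$, and hence $\psi_v=\varphi_v$. We put $\psi_v=0$ at the root.

**Lemma 6.** *(a) If $v$ is free and $d_v<\hat U_v$, then $\psi_v=d_v$. In particular, this holds for every new node.*

*(b) Every inner node $v\notin S$ satisfies $\hat\psi_v\ge\psi_v+p_v$.*

*Proof.* (a) This is the definition of $\psi_v$ unless $d_v=U_v$. In that case $U_v<\hat U_v$, so $d_v=U_v=2w_v\ge\varphi_v$. A new node has $d_v<\hat L_v\le\hat U_v$ by Lemma 2(b).

(b) If $v$ is free and $d_v<\hat U_v$, then $p_v=0$, and Step 2 and (a) give $\hat\psi_v\ge\hat d_v\ge d_v=\psi_v$.

In all other cases, Step 2 gives $\hat d_v=\hat U_v$. Every child $c$ then has $d_c=U_c$, and so $\psi_c\ge\varphi_c$. By (C3) for $\varphi$,
$$\hat\psi_v\ge\hat\varphi_v\ge\varphi_v+p_v .$$
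This proves the claim for a top. For a free node with $d_v\ge\hat U_v$, it remains to show that $\hat\psi_v\ge d_v$. If $d_v=\hat U_v$, then $\hat\psi_v\ge\hat d_v=d_v$. If $d_v>\hat U_v$, then $U_v>\hat U_v$, which by Step 1 means $U_v=-2w_v$. Hence $d_v=-2w_v\le\varphi_v\le\hat\psi_v$. □

The new supplies are sent downward along edges of positive pressure. Let $\gamma(v)$ be the color of $v$ in this round, and define
$$\varepsilon_v=\begin{cases}\max\{0,x_v^{\gamma(v)}\}&\text{if $v$ is free, light, and not new},\\0&\text{otherwise}.\end{cases}$$
For a free node $v\notin S$, put
$$\varphi'_v=\max\{\psi_v,\ d_v+\varepsilon_v\}. \tag{3}$$
Equation (3) also holds for non-root tops, where both sides equal $\varphi_v$. It therefore holds for every child of a node outside $S$.

**Lemma 7.** *The values $\varphi'$ satisfy (C1) and (C2) at every free node outside $S$, and (C3) at every inner node outside $S$.*

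*Proof.* Let $v\notin S$ be free. Both ends of $e_v$ are outside $S$, so (C2) is vacuous. If $v$ is new, then $\varphi'_v=d_v=p'_v$ by Lemma 6(a). If $v$ is not new and $\varepsilon_v=0$, then $\varphi'_v=\psi_v\in[-2w_v,2w_v]$. If $\varepsilon_v>0$, then $v$ is light and $\varepsilon_v\le d_v\le w_v$ by (1) and Lemma 2(a), so $0<\varphi'_v\le2w_v$. This proves (C1).

We next claim that
$$\varepsilon_c\ge x_c^{\gamma(v)}\quad\text{for every light child $c$ of a node $v$}. \tag{4}$$
We may assume $x_c^{\gamma(v)}>0$. Then $c$ is free, and its pressure for the other color is negative by Lemma 4(a). If $c$ were new, that pressure would equal $d_c\ge w_c\ge0$. So $c$ is not new, it has color $\gamma(v)$, and (4) holds with equality.

Now let $v\notin S$ be inner. If $v$ is not new and $\varepsilon_v=0$, then $\varphi'_v=\psi_v$ and $p'_v=p_v$. Since $\hat\varphi'_v\ge\hat\psi_v$, condition (C3) follows from Lemma 6(b).

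Otherwise $v$ is new, or $v$ is free and light with $d_v\ge\varepsilon_v>0$. By Lemma 2, all children of $v$ are light and $\hat d_v\ge d_v$. From (3) and (4) we obtain
$$\hat\varphi'_v\ge\hat d_v+\hat\varepsilon_v\ge d_v+\hat x_v^{\gamma(v)}. \tag{5}$$
If $v$ is new, the right side of (5) exceeds $2d_v=\varphi'_v+p'_v$. If $\varepsilon_v>0$, then $\varepsilon_v=x_v^{\gamma(v)}\le\hat x_v^{\gamma(v)}$ by Step 3, so (5) gives $\hat\varphi'_v\ge d_v+\varepsilon_v$. Lemma 6(b) also gives $\hat\varphi'_v\ge\hat\psi_v\ge\psi_v$. As $p'_v=0$ in this case, (C3) follows from (3). □

**Lemma 8.** *After any number $i\ge0$ of rounds, $S_\sigma$ has a certificate for every $\sigma\in\{1,2\}^i$.*

*Proof.* For $i=0$, the only such set contains all nodes, and $\varphi=0$ is a certificate. The construction above, with Lemmas 5 and 7, is the inductive step. □

**Comparison to an Optimal Solution.** We apply one certificate to each region of the solution.

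**Lemma 9.** *If $Z$ separates all sets requested so far, then $w(F)\le4w(Z)$.*

*Proof.* Let $X$ be the node set of a component of $D-Z$. We show that
$$\sum_{v\in X}p_v\le2w(\delta(X)). \tag{6}$$
The leaves in $X$ belong to the same requested sets, so they have a common history $\sigma$ by Lemma 3. If $X$ has no leaf, choose any $\sigma$. Let $\varphi$ be a certificate for $S=S_\sigma$, and let $Y=X\setminus S$. All nodes of $Y$ are inner.

Summing (C3) over $Y$ shows that $\sum_{v\in Y}p_v$ is at most the net flow leaving $Y$. Let $B$ be the set of edges between $Y$ and $X\cap S$. By (C2), each $e_v\in B$ carries $p_v$ units into $Y$. Every other edge $e$ of $\delta(Y)$ lies in $\delta(X)$, and carries at most $2w(e)$ units by (C1). Therefore
$$\sum_{v\in Y}p_v+\sum_{e_v\in B}p_v\le2w(\delta(X)\cap\delta(Y)).$$
If $v\in X\cap S$ has a positive price, then $e_v\in F$, so the parent of $v$ is outside $S$. Hence either $e_v\in B$, and $p_v$ is counted on the left above, or $e_v\in\delta(X)\setminus\delta(Y)$. Adding $p_v\le2w_v$ for the nodes of the second kind proves (6).

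Each edge of $Z$ lies in $\delta(X)$ for exactly two components $X$. Summing (6) gives
$$w(F)\le\sum_vp_v\le2\sum_Xw(\delta(X))=4w(Z).$$
□

Lemmas 3 and 9 give the following theorem.

**Theorem 1.** *Split is 4-competitive for online leaf separation on every tree with non-negative edge weights.*

We can now state our main result.

**Theorem 2.** *On connected outerplanar graphs with non-negative edge weights, the online Steiner tree and online Steiner forest problems have deterministic 4-competitive algorithms using $O(n)$ arithmetic operations per request. For both problems, 4 is the optimal deterministic ratio on this class.*

*Proof.* For a requested pair $s\ne t$, run Split($A_{st}$) on the dual tree. By Lemma 1, the two instances have the same feasible edge sets, so Theorem 1 gives the bound for Steiner forests.

For Steiner trees, start with the tree consisting of $r_1$, and treat each request $r_i\neq r_1$ as the pair $r_1,r_i$. After the round, follow a path in $F$ from $r_i$ toward $r_1$ until it first meets the current tree, and add this subpath. The result is a growing tree whose edges lie in $F$.

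By Theorem 4 of Matsubayashi [10], every deterministic online Steiner tree algorithm has ratio at least 4 on outerplanar graphs. The conversion just described transfers this bound to Steiner forests. □

## 5 Extension to Constrained Forests

In this section, we allow more general requests. A function $f:2^{V_G}\to\{0,1\}$ is *proper* [7] if $f(\emptyset)=0$, $f(W)=f(V_G\setminus W)$ for all $W$, and $f(W\cup W')\le\max\{f(W),f(W')\}$ for all disjoint $W,W'$. An edge set *satisfies* $f$ if it contains an edge leaving $W$ whenever $f(W)=1$. In the online constrained forest problem [12], each request is a proper function that the bought edges must satisfy. Examples include Steiner forests and point-to-point connection.

The outer edges of two distinct leaves $i,j$ divide the outer cycle into two arcs. Let $V_{ij}$ be the vertex set of either arc. Write $i\sim j$ if $i=j$ or $f(V_{ij})=0$. This is an equivalence relation. Indeed, three distinct leaves divide $V_G$ into three arcs, and if $f$ vanishes on two of them, it vanishes on their union and hence on the third.

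**Lemma 10.** *An edge set $F$ satisfies a proper function $f$ if and only if it separates every equivalence class of $\sim$.*

*Proof.* The set of edges leaving $V_{ij}$ is the symmetric difference, over $u\in V_{ij}$, of the sets of edges incident to $u$. By $(*)$, it is therefore the path of $D$ between $i$ and $j$. If $F$ satisfies $f$, it meets this path whenever $i\not\sim j$, and so separates every class.

Conversely, suppose that $F$ separates every class, and let $C$ be the vertex set of a component of $(V_G,F)$. Let $W$ be a maximal arc of consecutive vertices outside $C$. The vertices $y$ and $z$ just before and after $W$ lie in $C$. An edge of $F$ leaving $W$ would end outside $W\cup C$. Its ends would then alternate with $y$ and $z$ on the circle, so it would cross a $y$–$z$ path in $C$, which is impossible.

Thus no edge of $F$ leaves $W$. The two leaves bounding $W$ lie in one component of $D-F$, so they are equivalent and $f(W)=0$. Since $V_G\setminus C$ is a disjoint union of such arcs, $f(C)=f(V_G\setminus C)=0$. Any vertex set that no edge of $F$ leaves is a disjoint union of components, and so has $f$-value 0. □

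When a function arrives, we submit its equivalence classes to Split one after another. Theorem 1 and Lemma 10 give the following.

**Theorem 3.** *The online constrained forest problem with proper functions has a deterministic 4-competitive algorithm on connected outerplanar graphs with non-negative edge weights.*
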